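\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{\mathbf{d}_{\mathrm{KL}}}
\newcommand{\Regret}{\mathrm{Regret}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{A Short Analysis of Ensemble Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin, Wen, Lu and Van Roy bounded the Bayesian regret of ensemble sampling in the
linear-Gaussian bandit by a Thompson sampling term plus a term that vanishes as the
ensemble grows. We give a short, self-contained proof of their theorem, with a smaller
second term. The posterior reveals the ensemble's random perturbations only through the
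action counts, and the entropy of these counts must be shared among independently perturbed
models. This observation replaces the concentration argument behind the original proof by
one chain of mutual-information inequalities.
\end{abstract}

\section{Introduction}

Thompson sampling (TS) acts greedily on a fresh posterior sample at every timestep.
Ensemble sampling (ES) imitates it by keeping $M$ models, each fitted to randomly perturbed
data, and acting greedily on one of them \citep{lu2017}. If the actions were fixed in
advance, every model would be an exact posterior sample. The difficulty is that the actions
depend on the perturbations, so that conditioning on the data biases the models.

\citet{qin2022} proved that this bias costs at most order $\sqrt{K\log(TM)/M}$ per timestep,
in units of the reward scale, when there are $K$ actions and $T$ timesteps. Their proof rests
on showing that the empirical distribution of the $M$ greedy actions concentrates,
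simultaneously for all possible action counts.

We prove their theorem (Theorem~\ref{thm:main}) without concentration. Call the random numbers
used to initialize and perturb a model its \emph{seed}. If the seed of the selected model were
independent of the current posterior, ES would act as TS does. When perturbations are indexed
suitably, the posterior depends on the seeds only through the action counts, whose entropy is
at most $(K-1)\log T$. The $M$ seeds are independent, so the posterior holds at most
$(K-1)\log T/M$ nats about a randomly selected one. A change of measure turns this estimate
into the regret bound.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the
setting. Section~\ref{sec:main} states the theorem and compares the two proofs.
Section~\ref{sec:info} lists the textbook facts we use. Section~\ref{sec:general} bounds the
regret of an arbitrary algorithm in terms of a divergence, and Section~\ref{sec:es} bounds that
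divergence for ES. Section~\ref{sec:conclusion} concludes.

\section{Related work}
\label{sec:related}

The closest work is \citet{qin2022}, whose proof is the only earlier proof of the theorem that
we know. We keep their plan of first treating an arbitrary algorithm, and our
identity~\eqref{eq:split} is their square-root decomposition of regret, written with a
likelihood ratio. Their concentration estimate comes from \citet{lu2017}. We do not use that
estimate, but we take two ideas from its proof: indexing noise by action counts, and the
exactness of perturbed least squares under a fixed design, which is older still. Both are
justified in Section~\ref{sec:es}.

Charging regret to information gained about the optimal action is due to \citet{russo2016}.
Bounding this information below by a variance, and the matrix $C_t$ of
Section~\ref{sec:general}, come from variance-based information-directed sampling
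\citep{russo2018}. The Cauchy--Schwarz step that produces the factor $d$ is a standard
decoupling argument; see, e.g., \citet{zhang2022}. Measuring the bias of adaptive choices by
mutual information goes back to \citet{russozou2016} and \citet{xu2017}, and our use of one
seed at a time parallels the individual-sample bound of \citet{bu2020}. Our contribution is to
apply this principle to the seeds of an ensemble and the posterior's sufficient statistic.

Later analyses of ES concern frequentist regret, with rescaled perturbations.
\citet{janz2024} obtain regret $\tilde O(d^{5/2}\sqrt T)$ for a symmetrized algorithm.
\citet{lee2024} and \citet{janz2026} obtain $\tilde O(d^{3/2}\sqrt T)$ with ensembles of order
$K\log T$ and $d\log T$, respectively, and \citet{hwang2026} shrink the ensemble further by
refreshing it. These results reach $\sqrt T$ regret with far fewer models, but they do not yield
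the entropy-dependent bound studied here.

\section{Preliminaries}
\label{sec:prelim}

The environment and the algorithm are those of \citet{qin2022}.

\subsection{Linear bandit}

Let $\A\subset\R^d$ consist of $K$ actions, and let $\theta\sim N(\mu_0,\Sigma_0)$. At timestep
$t=0,1,\dots$, the agent selects $A_t\in\A$ and observes $R_{t+1}=A_t^\top\theta+W_{t+1}$, where
$W_{t+1}\sim N(0,\sigma^2)$ is fresh noise. The action is a function of the history
$H_t=(A_0,R_1,\dots,A_{t-1},R_t)$ and of internal randomness independent of the environment.
Let $A_*$ maximize $a^\top\theta$ over $\A$. All ties are broken uniformly and independently.
The Bayesian regret is
\[
\Regret(T)=\sum_{t=0}^{T-1}\E\big[(A_*-A_t)^\top\theta\big].
\]
Define $\Sigma_t$ and $\mu_t$ by
\begin{equation}\label{eq:update}
\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\sigma^{-2}A_tA_t^\top,
\qquad
\Sigma_{t+1}^{-1}\mu_{t+1}=\Sigma_t^{-1}\mu_t+\sigma^{-2}R_{t+1}A_t .
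\end{equation}
Let $N_t=(N_{t,a})_{a\in\A}$ count the plays of each action before timestep $t$. Then
\[
\Sigma_t=\Sigma(N_t)\preceq\Sigma_0,
\qquad\text{where}\qquad
\Sigma(n)\triangleq\Big(\Sigma_0^{-1}+\sigma^{-2}\sum_{a\in\A}n_a\,aa^\top\Big)^{-1}.
\]
We call $S_t\triangleq(N_t,\mu_t)$ the \emph{state}. By Bayes' rule, and because $S_t$ is a
function of $H_t$ that determines $(\mu_t,\Sigma_t)$,
\begin{equation}\label{eq:posterior}
\Prob(\theta\in\cdot\mid H_t,A_t)=N(\mu_t,\Sigma_t)=\Prob(\theta\in\cdot\mid S_t).
\end{equation}

\subsection{Ensemble sampling}

ES draws $\tilde\theta_{0,1},\dots,\tilde\theta_{0,M}$ independently from $N(\mu_0,\Sigma_0)$.
At timestep $t$, it draws a fresh index $m_t$ uniformly from $\{1,\dots,M\}$ and plays a
maximizer $A_t$ of $a^\top\tilde\theta_{t,m_t}$. It then updates every model by
\begin{equation}\label{eq:es}
\Sigma_{t+1}^{-1}\tilde\theta_{t+1,m}
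=\Sigma_t^{-1}\tilde\theta_{t,m}+\sigma^{-2}\big(R_{t+1}+\tilde W_{t+1,m}\big)A_t,
\end{equation}
where the perturbations $\tilde W_{t+1,m}$ are fresh independent $N(0,\sigma^2)$ variables.

\section{A regret bound for ensemble sampling}
\label{sec:main}

Write $\Ent$ for Shannon entropy, take logarithms to be natural, and set
\[
\iota\triangleq\sqrt{2\Big(\max_{a\in\A}a^\top\Sigma_0a+\sigma^2\Big)},\qquad
\eta_0\triangleq2\sqrt{\E\Big[\max_{a\in\A}(a^\top\theta)^2\Big]},\qquad
\eta\triangleq2\sqrt{\E\Big[\max_{a\in\A}(a^\top\theta)^2\Big]+\sigma^2}.
\]

\begin{theorem}\label{thm:main}
For all $T,M\ge1$, ensemble sampling satisfies
\begin{align*}
\Regret(T)
&\le\iota\sqrt{dT\,\Ent(A_*)}+\eta_0\,T\sqrt{\frac{(K-1)\log T}{M}}\\
&\le\iota\sqrt{dT\,\Ent(A_*)}+\eta\,T\sqrt{\frac{K\log(6TM)}{M}}.
\end{align*}
\end{theorem}

The second line, which is immediate from the first, is Theorem~1 of \citet{qin2022}.

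\paragraph{Comparison with the proof in \citet{qin2022}}
To obtain the second term, that proof and the lemma it imports from \citet{lu2017} apply Sanov's
theorem to the ensemble's empirical action distribution, take a union bound over action counts,
integrate the resulting tail, and optimize a truncation level. The chain~\eqref{eq:chain} below
replaces all four steps. The $\log M$ in the earlier bound came from counting empirical
distributions, and it disappears with them.

To obtain the first term, that proof expands mutual information over pairs of actions, applies a
sub-Gaussian transportation inequality, and compares the trace, rank and Frobenius norm of a
$K\times K$ matrix. We use the maximum-entropy property of the Gaussian and the Cauchy--Schwarz
inequality.

\section{Information measures}
\label{sec:info}

The Kullback--Leibler divergence is
$\KL(Q\|P)=\int\frac{\mathrm dQ}{\mathrm dP}\log\frac{\mathrm dQ}{\mathrm dP}\,\mathrm dP$ if
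$Q\ll P$, and is infinite otherwise. The mutual information $\I(X;Z)$ is the divergence of the
joint law of $(X,Z)$ from the product of its marginals. We use the following textbook properties
\citep{cover2006,gray2011}:
\begin{itemize}
\item the chain rule for mutual information, and $\I(X;Z\mid Y)\le\Ent(Z)$ for discrete $Z$;
\item data processing: applying the same randomized map to $Q$ and $P$ does not increase
$\KL(Q\|P)$;
\item a real random variable of variance $s^2$ has differential entropy
$h\le\frac12\log(2\pi es^2)$, with equality if it is Gaussian, and conditioning does not increase
$h$.
\end{itemize}

\begin{fact}\label{fact:share}
If $X_1,\dots,X_M$ are independent, then
$\sum_m\I(X_m;Z)\le\I\big((X_1,\dots,X_M);Z\big)$.
\end{fact}

Indeed, the right side is $\sum_m\I(X_m;Z\mid X_{<m})$, and independence gives
$\I(X_m;Z\mid X_{<m})=\I(X_m;(Z,X_{<m}))\ge\I(X_m;Z)$.

\section{A general regret bound}
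\label{sec:general}

Under TS, the pairs $(S_t,A_t)$ and $(S_t,A_*)$ have the same law. For an arbitrary algorithm, we
measure the failure of this property by
\[
\delta_t\triangleq
\KL\Big(\Prob\big((S_t,A_t)\in\cdot\big)\,\Big\|\,\Prob\big((S_t,A_*)\in\cdot\big)\Big).
\]
Using the state rather than the history will matter in Section~\ref{sec:es}: the state forgets
the order of the actions, whose entropy could grow linearly in $t$.

\begin{theorem}\label{thm:general}
Every algorithm satisfies
\[
\Regret(T)\le\iota\sqrt{dT\,\Ent(A_*)}+\eta_0\sum_{t=0}^{T-1}\sqrt{\delta_t}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:general}}

Consider the shift in the posterior mean that learning $A_*$ would cause, and its covariance:
\[
V_t\triangleq\E[\theta-\mu_t\mid S_t,A_*],
\qquad
C_t\triangleq\E[V_tV_t^\top\mid S_t].
\]
We compare both regret and information with $\E[A_t^\top C_tA_t]$. For a real random variable
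$X$, write $\|X\|=\sqrt{\E[X^2]}$.

\begin{lemma}\label{lem:regret}
$\E[(A_*-A_t)^\top\theta]\le\sqrt{d\,\E[A_t^\top C_tA_t]}+\eta_0\sqrt{\delta_t}$.
\end{lemma}

\begin{proof}
We may assume $\delta_t<\infty$, so the law of $(S_t,A_t)$ has a density with respect to that of
$(S_t,A_*)$. Let $w$ be the square root of this density, evaluated at $(S_t,A_*)$. Then
\begin{equation}\label{eq:weight}
\E[w^2f(S_t,A_*)]=\E[f(S_t,A_t)]
\end{equation}
whenever the right side is defined. Since $\E[w^2]=1$ and $w\log w\ge w-1$,
\[
\|1-w\|^2=\E[2w^2-2w]\le\E[w^2\log w^2]=\delta_t .
\]
By \eqref{eq:posterior} and \eqref{eq:weight},
$\E[A_t^\top\theta]=\E[A_t^\top\mu_t]=\E[w^2A_*^\top\mu_t]$. Hence
\begin{equation}\label{eq:split}
\E[(A_*-A_t)^\top\theta]
=\E\big[wA_*^\top(\theta-\mu_t)\big]
+\E\big[(1-w)(A_*^\top\theta+wA_*^\top\mu_t)\big].
\end{equation}

By \eqref{eq:weight}, \eqref{eq:posterior} and Jensen's inequality,
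$\|wA_*^\top\mu_t\|=\|A_t^\top\mu_t\|\le\|A_t^\top\theta\|$. The second term of \eqref{eq:split}
is therefore at most
\[
\|1-w\|\,\big(\|A_*^\top\theta\|+\|A_t^\top\theta\|\big)\le\eta_0\sqrt{\delta_t}.
\]

Conditioning on $(S_t,A_*)$ shows that the first term equals $\E[wA_*^\top V_t]$. A random vector
lies almost surely in the range of its second-moment matrix, so
$(A_*^\top V_t)^2\le(A_*^\top C_tA_*)(V_t^\top C_t^{+}V_t)$, where $C_t^+$ is the pseudoinverse.
By Cauchy--Schwarz,
\[
\E[wA_*^\top V_t]
\le\sqrt{\E[w^2A_*^\top C_tA_*]\;\E[V_t^\top C_t^+V_t]}.
\]
The first factor under the root is $\E[A_t^\top C_tA_t]$ by \eqref{eq:weight}, and the second is
$\E[\operatorname{tr}(C_t^+C_t)]\le d$.
\end{proof}

\begin{lemma}\label{lem:info}
$\E[A_t^\top C_tA_t]\le\iota^2\,\I(A_*;R_{t+1}\mid H_t,A_t)$.
\end{lemma}

\begin{proof}
Condition on a value of $(H_t,A_t)$. By \eqref{eq:posterior}, the pair $(\theta,A_*)$ then has the
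same law as it has given $S_t$. Thus $R_{t+1}$ is Gaussian with variance
$s^2=A_t^\top\Sigma_tA_t+\sigma^2\le\iota^2/2$, and its conditional mean given $A_*$ is
$A_t^\top(\mu_t+V_t)$, which has variance $v=A_t^\top C_tA_t$. The residual
$U=R_{t+1}-A_t^\top(\mu_t+V_t)$ has variance $s^2-v\ge\sigma^2$. The mutual information between
$A_*$ and $R_{t+1}$ is therefore
\[
h(R_{t+1})-h(U\mid A_*)\ \ge\ \frac12\log\frac{s^2}{s^2-v}\ \ge\ \frac{v}{2s^2}
\ \ge\ \frac{v}{\iota^2}.
\]
Now average over $(H_t,A_t)$.
\end{proof}

By the chain rule, $\sum_{t<T}\I(A_*;R_{t+1}\mid H_t,A_t)\le\I(A_*;H_T)\le\Ent(A_*)$.
Cauchy--Schwarz and Lemma~\ref{lem:info} then give
$\sum_{t<T}\sqrt{d\,\E[A_t^\top C_tA_t]}\le\iota\sqrt{dT\,\Ent(A_*)}$. Summing
Lemma~\ref{lem:regret} over $t<T$ proves Theorem~\ref{thm:general}. \qed

\section{Completion of the proof of Theorem~\ref{thm:main}}
\label{sec:es}

The coordinates of $N_t$ lie in $\{0,\dots,t\}$ and sum to $t$, so
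$\Ent(N_t)\le(K-1)\log T$ for $t<T$. Theorem~\ref{thm:main} thus follows from
Theorem~\ref{thm:general} and the next lemma.

\begin{lemma}\label{lem:es}
Ensemble sampling satisfies $\delta_t\le\Ent(N_t)/M$ for every $t<T$.
\end{lemma}

\begin{proof}
We first draw all the noise in advance. For $a\in\A$, $1\le j\le T$ and $0\le m\le M$, let
$Z_{m,a,j}$ be i.i.d.\ $N(0,\sigma^2)$, independent of $\theta$, the initial models, the indices
and the tie-breaking. Let the $j$-th play of action $a$ yield the reward
$Y_{a,j}=a^\top\theta+Z_{0,a,j}$ and perturb model $m\ge1$ by $Z_{m,a,j}$. Each timestep reads
unused entries, chosen without reference to any unused entry, so these are fresh independent
Gaussians and the law of the process is unchanged. Define the \emph{seeds}
\[
\xi_m\triangleq\big(\tilde\theta_{0,m},(Z_{m,a,j})_{a,j}\big),
\qquad \xi\triangleq(\xi_1,\dots,\xi_M).
\]
They are i.i.d.\ and independent of the reward table $Y=(Y_{a,j})$.

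Unrolling \eqref{eq:update} gives
$\mu_t=\Sigma(N_t)\big(\Sigma_0^{-1}\mu_0+\sigma^{-2}\sum_a\sum_{j\le N_{t,a}}Y_{a,j}\,a\big)$,
so $S_t$ is a function of $(Y,N_t)$. Unrolling \eqref{eq:es} gives
$\tilde\theta_{t,m}=\mu_t+F(N_t,\xi_m)$, where
\[
F(n,\xi_m)\triangleq\Sigma(n)\Big[\Sigma_0^{-1}(\tilde\theta_{0,m}-\mu_0)
+\sigma^{-2}\sum_{a\in\A}\sum_{j\le n_a}Z_{m,a,j}\,a\Big].
\]
For each fixed $n$, the bracket is a centered Gaussian with covariance $\Sigma(n)^{-1}$, so
$F(n,\xi_m)\sim N(0,\Sigma(n))$.

Consider the randomized map that sends a state $s=(n,\mu)$ and a seed $x$ to $(s,a)$, where $a$
is a uniformly chosen maximizer of $a^\top(\mu+F(n,x))$. Applied to the joint law of
$(S_t,\xi_{m_t})$, it produces the law of $(S_t,A_t)$. Applied to the product of the marginals,
it acts greedily on a sample from $N(\mu_t,\Sigma_t)$, so by \eqref{eq:posterior} it produces the
law of $(S_t,A_*)$. Data processing gives the first inequality in
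\begin{equation}\label{eq:chain}
\delta_t
\ \le\ \I(\xi_{m_t};S_t)
\ \le\ \frac1M\sum_{m=1}^M\I(\xi_m;S_t)
\ \le\ \frac{\I(\xi;S_t)}{M}
\ \le\ \frac{\I(\xi;(Y,N_t))}{M}
\ \le\ \frac{\Ent(N_t)}{M}.
\end{equation}
The second holds because $m_t$ is uniform and independent of $(\xi,S_t)$, so that the average
equals $\I((m_t,\xi_{m_t});S_t)$. The third is Fact~\ref{fact:share}. The fourth holds because
$S_t$ is a function of $(Y,N_t)$. The last holds because $\xi$ is independent of $Y$, so that
$\I(\xi;(Y,N_t))=\I(\xi;N_t\mid Y)$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

The proof identifies the factor $K\log T$ in the regret bound as an upper bound on the entropy of
the action counts. More precisely, it bounds the second term by
$\eta_0\sum_{t<T}\sqrt{\Ent(N_t)/M}$, which is smaller when the counts are predictable. It does not
recover the history-conditioned intermediate estimates of \citet{qin2022}, which the theorem turns
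out not to need, and it does not address their conjecture that $K$ can be replaced by a function
of $d$.

Lemma~\ref{lem:es} uses Gaussianity only to ensure that the posterior and the models ignore the
order of the observations, and that a model is an exact posterior sample when the counts are fixed.
The same argument may therefore be useful for other ensembles with these properties.

\end{document}
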